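\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{algorithm}[theorem]{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\xmax}{x_{\max}}
\newcommand{\xmin}{x_{\min}}
\newcommand{\wh}{\widehat}
\newcommand{\yt}{\widetilde{y}}
\newcommand{\normo}[1]{\|#1\|_{\infty}}
\DeclareMathOperator{\logonep}{log1p}

\title{A Short Error Analysis of the Shifted Log-Sum-Exp\\
       and Softmax Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The log-sum-exp $y$ of a vector $x\in\R^n$ is normally computed by subtracting
the largest element of $x$ before exponentiating and adding it back at the end.
Blanchard, Higham, and Higham showed that, apart from the rounding of this last
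addition, the error is at most $(y+n-\min_i x_i)u+O(u^2)$, where $u$ is the unit
roundoff. We give a proof of a few lines that rests on the convexity of
log-sum-exp and needs neither Taylor expansions nor an error bound for summation.
The assumptions are theirs: every operation, including the elementary functions,
has relative error at most $u$, and overflow and underflow are excluded.
The same proof gives the bound $n(1+u)u$, which does not depend on $x$, and their
bounds for shifted softmax follow in sharper form. The last addition contributes
a further $|y|u$ to first order, and an example shows that this term cannot be
dropped.
\end{abstract}

\section{Introduction}

Many computations in statistics and machine learning represent probabilities by
their logarithms. Adding and normalizing such probabilities calls for the
log-sum-exp function and its gradient, the softmax function:
\begin{equation}\label{def}
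  y=f(x)=\log\sum_{i=1}^n\eu^{x_i},\qquad
  g_j=\frac{\eu^{x_j}}{\sum_{i=1}^n\eu^{x_i}},\quad j=1\colon n,
\end{equation}
where $x\in\R^n$. In IEEE half precision even $\eu^{12}$ overflows, so in
practice one takes $a=\max_i x_i$ and evaluates
\begin{equation}\label{shift}
  y=a+\log\sum_{i=1}^n\eu^{x_i-a},\qquad
  g_j=\frac{\eu^{x_j-a}}{\sum_{i=1}^n\eu^{x_i-a}}.
\end{equation}
The subtractions bring in new rounding errors, which the exponential can magnify.

The effect of these errors was analyzed by Blanchard, Higham, and
Higham~\cite{bhh}. Their main result \cite[Thm.~4.2]{bhh} is
\begin{equation}\label{bhh}
  |y-\yt|\le (y+n-\xmin)u+O(u^2),
\end{equation}
where $u$ is the unit roundoff and $\xmin=\min_i x_i$. Here $\yt$ is the exact
sum of $a$ and the computed logarithm, because their derivation explicitly sets
aside the rounding of that addition. (The theorem is printed in relative form,
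with an equality sign where the derivation gives an inequality.)
They obtain \eqref{bhh} by linearizing each exponential, invoking a bound for
summation in terms of the partial sums, merging the two into a relative error
bound for the sum, and linearizing the logarithm. They also argue informally that
the dependence on $\xmin$ is pessimistic, since the large coefficients multiply
small exponentials.

In later work, Bonnot et al.~\cite{bbfmr} give a formally verified bound for
log-sum-exp in terms of the accuracy of the underlying exponential and logarithm.
Budzinskiy et al.~\cite{bfzp} study softmax within transformers, and for shifted
evaluation they use a bound from \cite{bhh} that depends on the range of $x$.
We know of no shorter derivation of \eqref{bhh} than the original one.

Here we replace all four steps of that derivation by a convexity argument.
We regard the rounding errors as changing the vector $z$ with elements $x_i-a$
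into a vector $\wh z$. If $c_i$ counts the roundings applied to the $i$th
exponential, then
\[
  \wh z\le(1-u)z+uc,\qquad z\le(1-u)\wh z+uc.
\]
Both right-hand sides are convex combinations, and applying $f$ shows that
$|y-\yt|\le(1+u)uf(c)$. Thus the error in log-sum-exp is governed by the
log-sum-exp of the rounding counts. This gives \eqref{bhh}, and it also confirms
that $\xmin$ can be removed from the bound.

The ingredients are classical. Attaching the errors of a summation to its terms
is Wilkinson's backward analysis (see \cite[sec.~4.2]{asna}), and moving rounding
errors into exponents is the idea of Olver's relative precision~\cite{olver},
recently mechanized in~\cite{fkp}. Our contribution is the pair of inequalities
above and the use made of them.

Section~\ref{sec.conv} records the properties of $f$ that we need.
The proof of \eqref{bhh} is in section~\ref{sec.lse}, and the softmax bounds are
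deduced in section~\ref{sec.sm}. An example in section~\ref{sec.ex} shows the
effect of the last addition, and section~\ref{sec.conc} contains our conclusions.

We write $\xmax=\max_i x_i$ and denote the vector of ones by $\one$.
Inequalities between vectors hold componentwise, and $O(u^2)$ terms are for fixed
$x$. As in \cite{bhh}, we work in the standard model \cite[sec.~2.2]{asna}:
each arithmetic operation, and each evaluation of $\exp$, $\log$, or
$\logonep(s)=\log(1+s)$, returns
\begin{equation}\label{model}
  (\text{exact result})(1+\delta),\qquad |\delta|\le u<1,
\end{equation}
and adding a number to zero is exact. The model excludes overflow and underflow.
Every subscripted or unsubscripted $\delta$ or $\epsilon$ below has modulus at
most $u$.

\section{Convexity}\label{sec.conv}

The function $f$ is increasing in each argument and satisfies
$f(v+t\one)=f(v)+t$. Comparing $v$ with constant vectors therefore gives
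\begin{equation}\label{range}
  \min_i v_i+\log n\le f(v)\le\max_i v_i+\log n.
\end{equation}
It is also well known to be convex \cite[sec.~3.1.5]{bv}, as one sees by taking
logarithms in H\"older's inequality
$\sum_i\eu^{(1-u)p_i+uq_i}\le(\sum_i\eu^{p_i})^{1-u}(\sum_i\eu^{q_i})^u$.
We use monotonicity and convexity together, in the form
\begin{equation}\label{conv}
  v\le(1-u)p+uq\quad\Longrightarrow\quad f(v)\le(1-u)f(p)+uf(q).
\end{equation}

\section{Log-sum-exp algorithm and error analysis}\label{sec.lse}

The algorithm to be analyzed is \cite[Alg.~4.1]{bhh}.

\begin{algorithm}[Shifted evaluation]\label{alg}
The input is $x\in\R^n$ and the outputs are $y$ and $g$ in \eqref{def}.
\end{algorithm}
\begin{tabbing}
\hspace*{1cm}\=\hspace*{0.6cm}\=\kill
\>1\> Find $k$ such that $x_k=\xmax$, and set $a=x_k$.\\
\>2\> $w_i=\exp(x_i-a)$, \ $i=1\colon n$\\
\>3\> $s=\sum_{i\ne k}w_i$, adding one term at a time\\
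\>4\> $\ell=\logonep(s)$\\
\>5\> $y=a+\ell$\\
\>6\> $g_j=w_j/(1+s)$, \ $j=1\colon n$
\end{tabbing}

Let $z=x-a\one$, so that $z\le0$, $z_k=0$, and $\ell=f(z)\ge0$.
Hats denote computed quantities, and $\yt=a+\wh\ell$.
For $i\ne k$, let $c_i$ be the number of roundings applied to the $i$th term of
$s$: one for the exponential and one for each rounded addition that the term
passes through. There are $n-2$ such additions in all, so $c_i\le n-1$.
Set $c_k=0$.

By \eqref{model}, the $i$th term enters $\wh s$ as $\eu^{(1+\delta_i)z_i}$ times
$c_i$ factors $1+\delta_{ij}$. Hence, with the index $k$ supplying the $1$,
\begin{equation}\label{zhat}
  \log(1+\wh s)=f(\wh z),\qquad
  \wh z_i=(1+\delta_i)z_i+\sum_{j=1}^{c_i}\log(1+\delta_{ij}).
\end{equation}
Now $-u/(1-u)\le\log(1+\delta_{ij})\le u$ and $1-u\le1+\delta_i\le1/(1-u)$.
Since $z\le0$, it follows that
\begin{equation}\label{key}
  \wh z\le(1-u)z+uc,\qquad z\le(1-u)\wh z+uc,
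\end{equation}
and so, by \eqref{conv},
\begin{equation}\label{fkey}
  f(\wh z)\le(1-u)\ell+uf(c),\qquad \ell\le(1-u)f(\wh z)+uf(c).
\end{equation}
Line 4 returns $\wh\ell=(1+\delta)f(\wh z)$. As $f(\wh z)$ and $\ell$ are
nonnegative, \eqref{fkey} gives
\[
  \ell-uf(c)\le(1-u)f(\wh z)\le\wh\ell\le(1+u)f(\wh z)\le\ell+(1+u)uf(c).
\]
This bounds $y-\yt=\ell-\wh\ell$. Applying \eqref{range} to $c$ and then to $x$,
we have $f(c)\le n-1+\log n\le n-1+y-\xmin$. Finally, line 5 returns
$\wh y=(1+\epsilon)\yt$, so $|y-\wh y|\le u|y|+(1+u)|y-\yt|$.
The proof of the main theorem is complete.

\begin{theorem}[Log-sum-exp with shift]\label{thm.main}
Under the model \eqref{model}, the values produced by Algorithm~\ref{alg} before
and after the rounding on line~5 satisfy
\begin{equation}\label{main}
  |y-\yt|\le(1+u)uf(c),\qquad |y-\wh y|\le u|y|+(1+u)^2uf(c),
\end{equation}
where
\begin{equation}\label{fc}
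  f(c)\le n-1+\log n\le y+n-1-\xmin.
\end{equation}
In particular, \eqref{bhh} holds.
\end{theorem}

The theorem has no unspecified higher order terms and does not require $nu<1$.
We can say more by using the actual counts. For $n\ge2$, the first term of $s$
has count $n-1$ and the other $n-2$ terms have counts $n-1,n-2,\dots,2$. Therefore
\[
  \eu^{f(c)}\le\eu^{n-1}+\sum_{j=0}^{n-1}\eu^j
  <\Bigl(1+\frac{\eu}{\eu-1}\Bigr)\eu^{n-1}<\eu^n,
\]
while $f(c)=0$ for $n=1$. Substituting into \eqref{main} yields a simple bound.

\begin{corollary}[Bound independent of the range]\label{cor}
Under the model \eqref{model}, Algorithm~\ref{alg} has $f(c)<n$, and hence
\[
  |y-\yt|\le n(1+u)u,\qquad |y-\wh y|\le u|y|+n(1+u)^2u.
\]
\end{corollary}

For comparison, the bound in \cite[Thm.~3.2]{bhh} for evaluating \eqref{def}
without a shift is $(|y|+n+1)u+O(u^2)$. To first order, then, the shifted
algorithm satisfies the same bound for every $x$, however widely its elements are
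spread.

We note two by-products of the argument. First, the order of summation affects
Theorem~\ref{thm.main} only through $c$. If line 3 uses pairwise summation and
$n\ge2$, then \eqref{main} holds with
$f(c)\le1+\lceil\log_2(n-1)\rceil+\log n$.
Second, it is observed in \cite{bhh} that \eqref{bhh} can be improved when
$s\ll1$, and this too can be read off from \eqref{zhat}. We have
$f(\wh z)-\ell=g^T(\wh z-z)+O(u^2)$, with $\wh z_k=z_k$ and
$\sum_{i\ne k}g_i=s/(1+s)$, so
\[
  |y-\yt|\le\Bigl(\ell+\frac{s}{1+s}(n-1+\xmax-\xmin)\Bigr)u+O(u^2).
\]

\section{Softmax algorithms}\label{sec.sm}

The denominator on line 6 of Algorithm~\ref{alg} has already been analyzed.
Indeed $f(c)\ge\ell$, because $c\ge z$, and so \eqref{fkey} rearranges to
\[
  |f(\wh z)-\ell|\le\frac{u}{1-u}\bigl(f(c)-\ell\bigr).
\]
Let $\epsilon_1$, $\epsilon_2$, and $\epsilon_3$ be the errors in the $j$th
exponential, in forming $1+\wh s$, and in the division. Since
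$g_j=\eu^{z_j-\ell}$,
\[
  \frac{\wh g_j}{g_j}
  =\exp\bigl(\delta_jz_j+\ell-f(\wh z)\bigr)
   \frac{(1+\epsilon_1)(1+\epsilon_3)}{1+\epsilon_2}.
\]
Thus $|g_j-\wh g_j|\le g_j(K+|z_j|)u+O(u^2)$, where $K=3+f(c)-\ell\ge3$.
But $g_j=\eu^{-|z_j|}\normo{g}$ and $K+|z_j|\le K\eu^{|z_j|}$, so
\[
  |g_j-\wh g_j|\le K\normo{g}\,u+O(u^2).
\]
Corollary~\ref{cor} gives $K\le n+3$, and \eqref{fc} together with
$\ell=y-\xmax$ gives $K\le n+2+\xmax-\xmin$. We record both bounds.

\begin{theorem}[Softmax with shift]\label{thm.sm}
Under the model \eqref{model}, the vector $\wh g$ returned by
Algorithm~\ref{alg} satisfies
\[
  \frac{\normo{g-\wh g}}{\normo{g}}
  \le\bigl(n+2+\min(1,\,\xmax-\xmin)\bigr)u+O(u^2).
\]
\end{theorem}

This implies \cite[Thm.~4.3]{bhh}, in which the constant is
$n+2+2(\xmax-\xmin)$. Our constant never exceeds $n+3$, which is the one obtained
in \cite[Thm.~3.3]{bhh} for the unshifted formula.

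It remains to treat the division-free formula $g_j=\exp(x_j-y)$. Here we follow
the calculation in \cite{bhh}. One subtraction and one exponential give
\begin{equation}\label{alt}
  \frac{\wh g_j}{g_j}
  =(1+\epsilon_2)\exp\bigl((x_j-y)\epsilon_1+(y-\wh y)(1+\epsilon_1)\bigr),
\end{equation}
so the relative error in $\wh g_j$ is at most
$(1+|x_j-y|)u+|y-\wh y|+O(u^2)$. Theorem~\ref{thm.main} and
Corollary~\ref{cor} now supply the last bound.

\begin{theorem}[Division-free softmax with shift]\label{thm.alt}
Under the model \eqref{model}, if $g_j=\exp(x_j-y)$ is evaluated using $\wh y$
from Algorithm~\ref{alg}, then
\[
  \frac{\normo{g-\wh g}}{\normo{g}}
  \le\Bigl(1+\max_j|x_j-y|+f(c)+|y|\Bigr)u+O(u^2),
\]
where $f(c)<\min(n,\,y+n-\xmin)$. The term $|y|$ is absent if $\yt$ is used in
place of $\wh y$.
\end{theorem}

The version with $\yt$ implies \cite[Thm.~4.4]{bhh}, which is derived from
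\eqref{bhh} and so also leaves out the rounding on line 5.

\section{A computational example}\label{sec.ex}

The term $u|y|$ in \eqref{main} is not an artifact of our proof: the bound
\eqref{bhh} becomes false if $\yt$ is replaced by $\wh y$. Take
$x=[1024,\,1024]^T$, for which $y=1024+\log2$ and the leading term of \eqref{bhh}
is $(2+\log2)u<2.7u$. In IEEE half precision, $u=2^{-11}$ and the floating-point
numbers between $1024$ and $2048$ are the integers. The algorithm returns the
nearest one, $\wh y=1025$, and the error is $1-\log2\approx628u$.
The bound of Corollary~\ref{cor} is about $1027u$.

The $O(u^2)$ term cannot account for the gap. In binary arithmetic with $t$
digits, $u=2^{-t}$ and the distance from $y$ to the nearest floating-point number
is $2048u\,d_t$, where $d_t$ is the distance from $2^{t-11}y$ to the nearest
integer. As $\log2$ is irrational, $d_t>0$, and $d_{t+1}=2d_t$ whenever
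$d_t<1/4$. So for infinitely many $t$ we have $d_t\ge1/4$, and then every
floating-point number differs from $y$ by at least $512u$.

By \eqref{alt}, this error passes into the division-free softmax, so the term
$|y|$ cannot be dropped from Theorem~\ref{thm.alt} either. In half precision that
formula returns $\wh g_j\approx\eu^{-1}\approx0.368$, whereas
Algorithm~\ref{alg} returns the exact value $1/2$.

\section{Conclusions}\label{sec.conc}

In the standard model, the error analysis of shifted log-sum-exp reduces to the
two inequalities \eqref{key} and the convexity of the function being computed.
This proves the bound of Blanchard, Higham, and Higham with an explicit remainder,
and it replaces their constant $y+n-\xmin$ by $f(c)$, which is smaller and depends
only on how the sum is formed.

With every rounding counted, Algorithm~\ref{alg} has, to first order, an absolute
error of at most $(|y|+n)u$ for log-sum-exp and a normwise relative error of at
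most $(n+3)u$ for softmax. Neither bound is larger than its counterpart in
\cite{bhh} for the unshifted formulas, which supports the recommendation made
there to use the shifted algorithm.

\begin{thebibliography}{9}

\bibitem{bhh}
Pierre Blanchard, Desmond~J. Higham, and Nicholas~J. Higham.
\newblock Accurate computation of the log-sum-exp and softmax functions.
\newblock arXiv:1909.03469, September 2019.
\newblock All statements and numbering cited here refer to this version.
A revised version appeared as: Accurately computing the log-sum-exp and softmax
functions, {\em IMA J. Numer. Anal.}, 41(4):2311--2330, 2021.

\bibitem{bbfmr}
Paul Bonnot, Beno\^{\i}t Boyer, Florian Faissole, Claude March\'e, and
Rapha\"el Rieu-Helft.
\newblock Formally verified rounding errors of the logarithm-sum-exponential
function.
\newblock In {\em Proceedings of the 24th Conference on Formal Methods in
Computer-Aided Design (FMCAD 2024)}, pages 251--260. TU Wien Academic Press, 2024.

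\bibitem{bv}
Stephen Boyd and Lieven Vandenberghe.
\newblock {\em Convex Optimization}.
\newblock Cambridge University Press, Cambridge, UK, 2004.

\bibitem{bfzp}
Stanislav Budzinskiy, Wenyi Fang, Longbin Zeng, and Philipp Petersen.
\newblock Numerical stability analysis of large language models.
\newblock arXiv:2503.10251.

\bibitem{fkp}
Max Fan, Ariel~E. Kellison, and Samuel~D. Pollard.
\newblock Mechanizing Olver's error arithmetic.
\newblock arXiv:2510.13414, 2025.

\bibitem{asna}
Nicholas~J. Higham.
\newblock {\em Accuracy and Stability of Numerical Algorithms}.
\newblock Second edition, SIAM, Philadelphia, PA, USA, 2002.

\bibitem{olver}
F.~W.~J. Olver.
\newblock A new approach to error arithmetic.
\newblock {\em SIAM J. Numer. Anal.}, 15(2):368--393, 1978.

\end{thebibliography}

\end{document}
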